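\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\HH{\mathcal{H}}\def\LL{\mathcal{L}}
\def\XX{\mathcal{X}}\def\MM{\mathcal{M}}\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Stability of Explainable Neural Networks:\\ From Prediction Error to Component Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explainable neural network (xNN) is a sum of ridge functions with orthonormal projection indexes, and it is interpreted by reading off these components. Yang, Zhang and Sudjianto gave conditions under which two xNNs that agree exactly have the same components. We prove that the same conditions imply global Lipschitz stability: the total $L^2$ error of the components is at most $C\kappa$ times the $L^2$ prediction error, where $\kappa$ is an explicit condition number of the true model. The ridge functions need only be square integrable, and the fitted xNN is arbitrary. For a class of feature distributions that includes the well-conditioned log-concave ones, $C$ depends neither on the dimension nor on the number of subnetworks. The inequality also holds on bounded Lipschitz domains, with $C$ depending on the distribution. Lower bounds show that $\kappa$ cannot be improved in general. Finally, we drop orthogonality and determine which well-conditioned additive index models are stable.

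\medskip\noindent{\bf Keywords}: Explainable neural network, additive index model, identifiability, Lipschitz stability, condition number.
\end{abstract}

\section{Introduction}
Neural networks are trained and validated by their prediction error. When a network is also meant to be interpreted, its users look at something else, such as the shape of a fitted curve or the weights of a learned feature. These are trustworthy only if all networks that predict well lead to nearly the same explanation.

The question has a precise form for the additive index model (AIM), or projection pursuit regression \citep{fs}. On the scale of the link function, the regression function of the features $x\in\RR^p$ is
\begin{equation}\label{AIM}
f(x)=\mu+f_1(x)+\dots+f_k(x),\qquad f_j(x)=h_j(w_j^Tx),
\end{equation}
with unit projection indexes $W=[w_1,\dots,w_k]$ and unknown ridge functions $h_j$. \cite{yuan} proved identifiability when $W$ has full column rank, at most one $h_j$ is quadratic, and at most one is linear, its index being orthogonal to the others. The explainable neural network (xNN) of \cite{yzs} imposes $W^TW=I_k$. Their main theorem shows that any number of quadratic ridge functions can then be identified, provided that the leading coefficients differ.

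Several lines of work go beyond exact uniqueness. \cite{cs} proved that a shape-constrained estimator recovers the components consistently, without a rate. \cite{bfy} obtained rates for the indexes from third-order moment tensors of Gaussian features. \cite{fvd} gave a robust identification algorithm for $C^3$ ridge functions, with constants that may grow polynomially in $k$. Their rank condition on the Hessians excludes a linear component, and also two quadratic ones. Closest in spirit are the dimension-free perturbation bounds of \cite{ay}, which compare any two orthogonally decomposable tensors of a given order in spectral norm. For \emph{known} indexes, bounding the components by their sum in $L^2$ is a classical topic \citep{pss,boman,stone}.

These results do not say how accurate the explanation given by a trained xNN is. First, the network is not the output of a moment or spectral method, and all we can measure is its prediction error. Second, a small $L^2$ error gives no pointwise or $L^2$ control of the derivatives on which identification arguments rest. Third, the identifiability conditions assign no cost to a component that is almost linear or almost quadratic.

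We resolve these points by strengthening the theorem of \cite{yzs} to a Lipschitz inequality between component error and prediction error. Its constant is governed by an explicit number $\kappa$, which is finite exactly under their conditions, and we complement it with lower bounds. To our knowledge, it is the first such inequality for unknown indexes and arbitrary square-integrable ridge functions.

The proof combines several known ideas. Reading indexes from derivatives goes back to \cite{li} and \cite{bp}. Averaging over a doubly stochastic matrix is the device of \cite{hw}, and gaps similar to ours appear in the first-order analysis of joint diagonalization \citep{cardoso,afsari}. We measure derivatives in negative Sobolev norms, following \cite{necas} and, for weighted spaces, \cite{cdhmm}. The new step is to reduce the comparison of two models to comparisons of two single ridge functions. Each of these takes place in a plane, which is why the dimension disappears.

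Section~\ref{sec:stab} states the upper and lower bounds for the xNN. Section~\ref{sec:near} treats non-orthogonal indexes, and Section~\ref{sec:conc} lists open points. All theorems are proved in the Appendix.

\section{Stability of Explainable Neural Networks}\label{sec:stab}
Let $p\ge2$, $1\le k\le p$ and $x\sim P$. We write $\|\cdot\|$ for the $L^2(P)$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $[k]=\{1,\dots,k\}$. A \emph{model} is a representation (\ref{AIM}) with Borel functions $h_j$ such that $f_j\in L^2(P)$ and $\EE f_j=0$. Zero components are allowed. The model is an xNN if $W^TW=I_k$.

A second model $\hat f$ has intercept $\hat\mu$, components $\hat f_j$ and indexes $V=[v_1,\dots,v_k]$. Its prediction error is $\|f-\hat f\|$, and its component error $d$ is defined by
\[
d(f,\hat f)^2=(\mu-\hat\mu)^2+\min_\pi\sum_{j=1}^k\|f_j-\hat f_{\pi(j)}\|^2,
\]
where $\pi$ ranges over the permutations of $[k]$.

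\subsection{Design Conditions}
We assume throughout that $P$ satisfies one of the following conditions.
\begin{itemize}
\item[(D1)] \emph{Smooth design.} There is $L\ge1$ such that, for $E=\RR^p$ and for every two-dimensional subspace $E$, the projection of $x$ on $E$ has a density $e^{-U_E}$ with $U_E\in C^2(E)$ and $\|\nabla^2U_E\|_{\rm op}\le L$. Each two-dimensional projection satisfies the Poincar\'e inequality $\Var\chi\le L\,\EE|\nabla\chi|^2$.
\item[(D2)] \emph{Bounded design.} $x$ takes values in a bounded connected Lipschitz domain $\XX$, on which its density is bounded above and away from zero.
\end{itemize}
Under (D1), let $\omega$ be the density of $P$. Under (D2), fix any probability density $\omega\in C_c^\infty(\XX)$. We place the origin so that $\int x\,\omega(x)dx=0$. The positive constants $c,C$ may change between occurrences. \emph{They depend only on $L$ under (D1), and only on $P$ and $\omega$ under (D2).}

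Condition (D1) allows dependent, non-Gaussian features. It holds for every log-concave density $e^{-U}$ with $U\in C^2$, $\nabla^2U\preceq L_0I$ and covariance at most $L_0I$, with $L$ depending only on $L_0$. Indeed, $U_E$ is convex by Pr\'ekopa's theorem, and $\nabla^2U_E$ is the conditional mean of the $E$-block of $\nabla^2U$ minus a conditional covariance. Moreover, the Poincar\'e constant of a log-concave law is at most a universal multiple of the trace of its covariance \citep{bobkov}, and we need this only in the plane.

\subsection{Stability Conditions}
Our starting point is the following result.

\begin{lemma}[Theorem 1 of \citealp{yzs}]\label{lem:old}
An xNN is identifiable when \emph{(B1)} no two of its ridge functions are linear, and \emph{(B2)} no two of them are quadratic with the same leading coefficient.
\end{lemma}

To measure the margin by which these conditions hold, define the average slope and the average curvature of the $j$th component,
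\[
b_j=-\int f_j\,\partial_{w_j}\omega\,dx,\qquad a_j=\int f_j\,\partial^2_{w_j}\omega\,dx .
\]
They are the $\omega$-averages of $h_j'$ and $h_j''$, written so that $h_j$ need not be differentiable. With $z_j=w_j^Tx$, decompose
\begin{equation}\label{decomp}
f_j=\text{constant}+b_jz_j+\tfrac12a_jz_j^2+r_j,\qquad \EE r_j=0,\qquad \rho_j=\|r_j\|.
\end{equation}
Thus $\rho_j=0$ exactly when $f_j$ is a polynomial of degree at most two. Hats denote the same quantities for $\hat f$. Define the gaps and the condition number by
\begin{equation}\label{kappa}
\gamma_{ij}^2=(a_i-a_j)^2+\rho_i^2+\rho_j^2,\qquad
\kappa^2=1+\max_{i\ne j}\frac{a_i^2}{\gamma_{ij}^2}+\max_j\sum_{i\ne j}\frac{b_i^2}{\gamma_{ij}^2}.
\end{equation}
Here $i,j\in[k]$, $0/0=0$, and an empty maximum is zero. A gap vanishes only for a pair of components of degree at most two with the same curvature. Hence, for a model without zero components, \emph{$\kappa<\infty$ is equivalent to (B1) and (B2)}.

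\begin{theorem}\label{thm:main}
Let $f$ be an xNN with $\kappa<\infty$. Every xNN $\hat f$ with $k$ components satisfies
\[
d(f,\hat f)\le C\kappa\,\|f-\hat f\|.
\]
Moreover, a permutation $\pi$ attaining $d(f,\hat f)$ satisfies
\[
\sum_{j=1}^k\|f_j\|^2\sin^2\angle(w_j,v_{\pi(j)})\le C\kappa^2\|f-\hat f\|^2 .
\]
\end{theorem}

For our designs, Lemma~\ref{lem:old} is the case $\|f-\hat f\|=0$ of Theorem~\ref{thm:main}. The fitted model need not be smooth, close to $f$, or identifiable. Since the inequality is deterministic, any $L^2$ risk bound for any xNN estimator becomes a risk bound for its components, with no loss in the rate.

We next examine necessity. Let $K(f)$ be the smallest constant such that $d(f,\hat f)\le K(f)\|f-\hat f\|$ for all xNNs $\hat f$ with $k$ components, and let $K(f)=\infty$ if there is none.

\begin{theorem}\label{thm:low}
Let $f$ be an xNN.
\begin{enumerate}
\item[(a)] $K(f)\ge c\kappa/\sqrt k$. If $\kappa=\infty$, some xNN $\hat f$ has $\|f-\hat f\|=0<d(f,\hat f)$.
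\item[(b)] If $P=N(0,I_p)$ and the $r_j$ have weak gradients with $\|\nabla r_j\|\le M\rho_j$, where $M\ge1$, then $K(f)\ge c\kappa/M$ for an absolute constant $c$.
\end{enumerate}
\end{theorem}

So an xNN is identifiable if and only if it is globally Lipschitz stable. Under (D2) the factor $\sqrt k\le\sqrt p$ is absorbed in the constant, and $c\kappa\le K(f)\le C\kappa$ for \emph{every} xNN. For Gaussian features, any values of $(a_j,b_j,\rho_j)_{j\in[k]}$ are realized by polynomials of degree at most three, for which $M=\sqrt3$. Hence no bound in terms of these numbers improves on $\kappa$ by more than an absolute factor, whatever $k$ and $p$ are.

Some restriction like (D1) is needed for a dimension-free constant. Let $P$ be uniform on the ball of radius $\sqrt{p+2}$, which is isotropic and log-concave. Take $k=p$, all $f_j=0$, $\hat f_j=x_j^2-1$ and $\mu=\hat\mu$. Then $\kappa=1$, $\|f-\hat f\|^2=4p/(p+4)$ and $d^2=2p(p+1)/(p+4)$, so $K(f)^2\ge(p+1)/2$.

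\subsection{Special Cases}
\begin{enumerate}
\item \emph{Quadratic models.} If all $b_j=\rho_j=0$, then $\kappa^2=1+\max_{i\ne j}a_i^2/(a_i-a_j)^2$. This is the familiar eigenvalue gap of matrix perturbation theory.
\item \emph{Models far from quadratic.} If $\rho_j\ge\tau\|f_j\|$ for all $j$, with $0<\tau\le1$, then $\kappa\le C\sqrt k/\tau$, because $|a_j|+|b_j|\le C\|f_j\|$ by Lemma~\ref{lem:key} below. If also all $b_j=0$, then $\kappa\le C/\tau$. Neither bound involves the relative sizes of the components.
\item \emph{Surplus subnetworks.} A fit with more components than the truth is covered by adding zero components to $f$. Then $\kappa$ is finite exactly when (B2) holds and no nonzero component is linear.
\item \emph{Importance ratios.} \cite{yzs} rank components by ratios whose population version is $\|f_j\|/\sum_i\|f_i\|$. By the triangle and Cauchy--Schwarz inequalities, their total absolute error after matching is at most $2\sqrt k\,d(f,\hat f)/\sum_i\|f_i\|$.
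\end{enumerate}

\section{Non-Orthogonal Projections}\label{sec:near}
\cite{yzs} suggest relaxing orthogonality as a topic for further work. For $\lambda\ge1$, let $\MM_\lambda$ be the class of models with $k$ components whose index matrix has all its singular values in $[1/\lambda,\lambda]$. The xNNs form $\MM_1$. Put $n_j^2=a_j^2+\rho_j^2$, which vanishes exactly when $f_j$ is linear or zero.

\begin{theorem}\label{thm:aim}
Let $f\in\MM_\lambda$. Below, $C_\lambda$ depends only on $\lambda$ and on the quantities on which $C$ depends.
\begin{enumerate}
\item[(a)] For every $\hat f\in\MM_\lambda$ there is a permutation $\pi$ with
\[
\sum_{j=1}^k\Big\{\|r_j-\hat r_{\pi(j)}\|^2+\rho_j^2\sin^2\angle(w_j,v_{\pi(j)})\Big\}\le C_\lambda\|f-\hat f\|^2 .
\]
\item[(b)] Suppose that all $n_j>0$, and that $\rho_j\ge\tau n_j$ for all but at most one $j$, where $0<\tau\le1$. Then every $\hat f\in\MM_\lambda$ satisfies
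\[
d(f,\hat f)\le\frac{C_\lambda}{\tau}\Big(1+\sum_{j=1}^k\frac{b_j^2}{n_j^2}\Big)^{1/2}\|f-\hat f\| .
\]
\item[(c)] Suppose that $k\ge2$, all $f_j\ne0$, and the singular values of $W$ lie in $(1/\lambda,\lambda)$. If $f$ has a linear component or two quadratic components, then some $\hat f\in\MM_\lambda$ has $\|f-\hat f\|=0<d(f,\hat f)$.
\end{enumerate}
\end{theorem}

Part (a) needs no identifiability condition, so all instability comes from the linear and quadratic terms in (\ref{decomp}). In the setting of (c), parts (b) and (c) show that stability holds exactly when no component is linear and at most one is quadratic.

This is stricter than the condition of \cite{yuan}, which admits one linear component orthogonal to the rest. Requiring $\hat f$ to satisfy Yuan's conditions does not restore stability, since arbitrarily small cubic terms can be added to the components of the model in (c). By Theorem~\ref{thm:main}, the orthogonality constraint does restore it.

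\section{Conclusion}\label{sec:conc}
The conditions that make an xNN identifiable also make its components Lipschitz functions of its predictions, with a constant governed by (\ref{kappa}). No smoothness is needed, and for smooth designs the dimension enters only through $\kappa$.

Three questions remain. First, under (D1) our bounds on $K(f)$ for an individual model may differ by a factor $\sqrt k$ when the design is not Gaussian or the ridge functions are rough. Second, we have not treated densities that vanish at the boundary of their support. Third, the theorems say nothing about whether a given training algorithm reaches a small prediction error.

\section*{Appendix}
Throughout, $\eps=\|f-\hat f\|$. The norm of an array with entries in a Hilbert space is the square root of the sum of the squared norms of its entries. Multiplying such an array by a real matrix enlarges this norm by at most the operator norm of the matrix.

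For $u\in L^2(P)$, put $m_1(u)=-\int u\nabla\omega\,dx$ and $m_2(u)=\int u\nabla^2\omega\,dx$, and let
\[
Tu=\text{constant}+m_1(u)^Tx+\tfrac12x^Tm_2(u)x,\qquad \EE\,Tu=\EE u .
\]
Under (D1), the Poincar\'e inequality gives finite moments of all orders, with $\Var z\le L$ and $\Var z^2\le4L^2$ for every unit projection $z$. Also $|\nabla\log\omega|$ grows at most linearly, so the integrals above converge. Under either condition, integration by parts shows that $T$ fixes the polynomials of degree at most two, and
\begin{equation}\label{Tbound}
\|Tu-\EE u\|\le C\big(|m_1(u)|+|m_2(u)|\big)\quad\text{if }\operatorname{rank}m_2(u)\le2 .
\end{equation}
Under (D2) the rank restriction is unnecessary.

A ridge function $\phi\in L^2(P)$ with index $w$ has zero distributional derivative along $w^\perp$, so $\nabla^m\phi=(\partial_w^m\phi)\,w^{\otimes m}$. With $a,b,r,\rho$ as in (\ref{decomp}), it follows that
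\[
\nabla^2\phi=(\Delta\phi)\,ww^T,\qquad m_1(\phi)=bw,\qquad m_2(\phi)=aww^T,\qquad r=\phi-T\phi .
\]

\subsection*{A Lemma on Two Ridge Functions}
\begin{lemma}\label{lem:key}
There is a Hilbert space $\HH$, containing the second derivatives of all functions in $L^2(P)$, with the following properties.
\begin{enumerate}
\item[(i)] $\|\nabla^2u\|_\HH+|m_1(u)|+|m_2(u)|\le C\|u\|$ for all $u\in L^2(P)$.
\end{enumerate}
If $\phi,\hat\phi\in L^2(P)$ are centered ridge functions with indexes $w,v$, and $\sigma=\sin\angle(w,v)$, then
\begin{enumerate}
\item[(ii)] $(a-\hat a)^2+\|r-\hat r\|^2+\sigma^2(\rho^2+\hat\rho^2)\le C\|\Delta(\phi-\hat\phi)\|_\HH^2$;
\item[(iii)] $\|\phi-\hat\phi\|^2\le C\big\{|bw-\hat bv|^2+(a-\hat a)^2+\sigma^2a^2+\|r-\hat r\|^2\big\}$;
\item[(iv)] $\sigma\|\phi\|\le C\|\phi-\hat\phi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the space $\HH$, and (i).} Under (D2), take $\HH=H^{-2}(\XX)$, the dual of $H^2_0(\XX)$. Then (i) is immediate.

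For (D1), consider a probability measure $\nu=e^{-U}dx$ on a Euclidean space, with $\|\nabla^2U\|_{\rm op}\le L$. Let $H^m(\nu)$ be the completion of $C_c^\infty$ in the norm $\|\chi\|_m^2=\sum_{j\le m}\int|\nabla^j\chi|^2d\nu$. By cutoff and mollification, it contains every $C^m$ function of finite norm. Let $H^{-m}(\nu)$ be its dual, with norm $\|\cdot\|_{-m}$, where a distribution $G$ acts by $\langle G,\chi\rangle_\nu=G(\chi e^{-U})$. For second derivatives of $L^2$ functions this makes sense as soon as $U\in C^2$.

The adjoint of $\partial_s$ is $\delta_s=-\partial_s+\partial_sU$, and $\partial_s\delta_t-\delta_t\partial_s=\partial_s\partial_tU$. For smooth $U$ and a smooth compactly supported vector field $\psi$, two integrations by parts give
\begin{equation}\label{div}
\Big\|\sum_s\delta_s\psi_s\Big\|_0^2=\int\Big(\sum_{s,t}\partial_s\psi_t\,\partial_t\psi_s+\psi^T\nabla^2U\psi\Big)d\nu\le\|\nabla\psi\|_0^2+L\|\psi\|_0^2 .
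\end{equation}
Let $\Phi$ be a smooth compactly supported matrix field and put $\psi_s=\sum_t\delta_t\Phi_{st}$. Then
$\partial_l\psi_s=\sum_t\delta_t\partial_l\Phi_{st}+(\Phi\nabla^2U)_{sl}$. Applying (\ref{div}) to each row of $\Phi$ and of $\partial_l\Phi$ yields
\[
\|\psi\|_0^2\le\|\nabla\Phi\|_0^2+L\|\Phi\|_0^2,\qquad
\|\nabla\psi\|_0^2\le2\|\nabla^2\Phi\|_0^2+2L\|\nabla\Phi\|_0^2+2L^2\|\Phi\|_0^2 .
\]
One more use of (\ref{div}) gives $\|\sum_{s,t}\delta_s\delta_t\Phi_{st}\|_0^2\le3L^2\|\Phi\|_2^2$. This bound and (\ref{div}) extend to $U\in C^2$ by mollifying $U$, because they involve only two derivatives of $U$ on a compact set.

Take $\nu=P$ and $\HH=H^{-2}(P)$. By duality, $\|\nabla^2u\|_\HH\le\sqrt3L\|u\|$. Since $m_2(u)=\langle\nabla^2u,1\rangle_P$, the same bound holds for $|m_2(u)|$. Finally, (\ref{div}) extends by density to constant fields and gives $|m_1(u)|\le\sqrt L\|u\|$.

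\medskip\emph{Step 2: a Ne\v cas-type inequality.} We construct a Hilbert norm $\|\cdot\|_{-3}$ such that every linear combination $u$ of $\phi$ and $\hat\phi$ satisfies
\begin{equation}\label{necas}
\|\nabla\Delta u\|_{-3}\le C\|\Delta u\|_\HH,\qquad \|u-Tu\|\le C\|\nabla^3u\|_{-3}.
\end{equation}

Under (D2), let $\|\cdot\|_{-m}$ be the norm of $H^{-m}(\XX)$. The first bound is clear. By Bogovskii's theorem \citep[Section III.3]{galdi}, for each $m\ge0$, every $\psi\in C_c^\infty(\XX)$ with zero integral is the divergence of a field $\chi\in H_0^{m+1}(\XX)^p$ with $\|\chi\|_{H^{m+1}}\le C\|\psi\|_{H^m}$. Apply this to $\psi-\omega\int\psi$, for an arbitrary test function $\psi$. Calling $G(\omega)$ the mean of $G$, we obtain
\begin{equation}\label{lions}
\|G\|_{-m}\le C\|\nabla G\|_{-m-1}\quad\text{for all $G\in H^{-m}$ of mean zero},\quad m=0,1,2 .
\end{equation}
Choose a polynomial $q$ of degree at most two such that $u-q$ and its first and second derivatives have mean zero; this is a triangular linear system. Three applications of (\ref{lions}) give $\|u-q\|\le C\|\nabla^3u\|_{-3}$. As $u-Tu=(I-T)(u-q)$, the second bound follows from (i) and (\ref{Tbound}).

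Under (D1), we work in a plane $E$ containing $w$ and $v$. Let $\bar U$ be the convolution of $U_E$ with a fixed radial mollifier supported in the unit disc, plus the constant that makes $\nu=e^{-\bar U}dx$ a probability measure. By Taylor's formula, $\bar U-U_E$ and its first two derivatives are bounded by $C$. Also $\|\nabla^2\bar U\|_{\rm op}\le L$ and $|\nabla^3\bar U|\le C$. In particular, the densities $e^{-\bar U}$ and $e^{-U_E}$ are comparable, so $\nu$ has Poincar\'e constant at most $C$. For the rest of this step, $\delta_s$ and $\|\cdot\|_{\pm m}$ refer to $\nu$.

For $\chi\in C_c^\infty(E)$, regard $\tilde\chi=\chi e^{U_E-\bar U}$ as a function on $\RR^p$. Then
\[
\|\tilde\chi\|_{H^2(P)}\le C\|\chi\|_2,\qquad \langle\Delta u,\chi\rangle_\nu=\langle\Delta u,\tilde\chi\rangle_P .
\]
The identity holds for $u\in C_c^\infty(E)$, where both sides equal $\EE[\tilde\chi\Delta u]$, and extends to $u\in L^2(\nu)$ by Step 1. Hence $\|\Delta u\|_{-2}\le C\|\Delta u\|_\HH$. By (\ref{div}) and the commutation rule, $\delta_s$ maps $H^{m+1}(\nu)$ to $H^m(\nu)$ with norm at most $C$ for $m=0,1,2$. Dually, $\partial_s$ maps $H^{-m}(\nu)$ to $H^{-m-1}(\nu)$ with the same bound. This proves the first part of (\ref{necas}).

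For the second part, let $\LL=\sum_s\delta_s\partial_s$. Every smooth $g\in H^1(\nu)$ with $\LL g\in L^2(\nu)$ satisfies
\begin{equation}\label{bochner}
\|\nabla^2g\|_0^2\le\|\LL g\|_0^2+L\|\nabla g\|_0^2 .
\end{equation}
For compactly supported $g$, this follows from the identity in (\ref{div}) with $\psi=\nabla g$. In general, take $\chi_n=\chi(\cdot/n)$, where $\chi\in C_c^\infty$ equals one near the origin. Since $|\nabla\bar U|$ grows at most linearly, $\LL\chi_n$ is uniformly bounded and tends to zero pointwise. Thus $\LL(\chi_ng)=\chi_n\LL g-2\nabla\chi_n^T\nabla g+g\LL\chi_n$ tends to $\LL g$ in $L^2(\nu)$, and Fatou's lemma gives (\ref{bochner}).

Given $\psi\in C_c^\infty(E)$, the Poincar\'e inequality and the Lax--Milgram theorem provide $g$ with $\LL g=\psi-\int\psi\,d\nu$ and $\|g\|_1\le C\|\psi\|_0$. It is smooth by interior elliptic regularity. Apply (\ref{bochner}) successively to $g$, its first derivatives and its second derivatives, using
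$\LL\partial_sg=\partial_s\LL g-\sum_t(\partial_s\partial_t\bar U)\partial_tg$.
This gives $\|g\|_{m+2}\le C\|\psi\|_m$ for $m=0,1,2$. If $G\in H^{-m}(\nu)$ has mean $\langle G,1\rangle_\nu=0$, then
\[
\langle G,\psi\rangle_\nu=\langle G,\LL g\rangle_\nu=\sum_s\langle\partial_sG,\partial_sg\rangle_\nu\le C\|\nabla G\|_{-m-1}\|\psi\|_m .
\]
So (\ref{lions}) holds again, and we conclude as under (D2). The polynomial $q$ is now a function on $E$, so $m_2(u-q)$ has rank at most two, as (\ref{Tbound}) requires.

\medskip\emph{Step 3: proof of (ii).} Changing the sign of $v$ if necessary, assume $w^Tv\ge0$, so that $|w-v|\le\sqrt2\sigma$. Put $F=\phi-\hat\phi$, $A=\partial_w^3\phi$ and $B=\partial_v^3\hat\phi$. Then $\nabla\Delta F=Aw-Bv$, and by (\ref{necas}),
\[
N:=\|Aw-Bv\|_{-3}\le C\|\Delta F\|_\HH .
\]
Projecting on $v^\perp$ and on $w^\perp$ gives $\sigma\|A\|_{-3}\le N$ and $\sigma\|B\|_{-3}\le N$. From $(A-B)v=(Aw-Bv)-A(w-v)$ we get $\|A-B\|_{-3}\le3N$. Therefore
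\[
\|\nabla^3F\|_{-3}=\|(A-B)v^{\otimes3}+A(w^{\otimes3}-v^{\otimes3})\|_{-3}\le8N .
\]
Applying the second part of (\ref{necas}) to $F$, $\phi$ and $\hat\phi$ bounds $\|r-\hat r\|$, $\sigma\rho$ and $\sigma\hat\rho$ by $CN$. Lastly, $a-\hat a=\operatorname{tr}m_2(F)$ equals $\langle\Delta F,1\rangle_P$ under (D1) and $(\Delta F)(\omega)$ under (D2). In both cases $|a-\hat a|\le C\|\Delta F\|_\HH$.

\medskip\emph{Step 4: proof of (iii) and (iv).} We have $F=TF+r-\hat r$ and $|aww^T-\hat avv^T|\le|a-\hat a|+\sqrt2\sigma|a|$, so (\ref{Tbound}) gives (iii). Projecting on $v^\perp$ gives $\sigma|b|\le|m_1(F)|$ and $\sigma|a|\le|m_2(F)|$. Since $F$ depends on two orthonormal coordinates, $\|\Delta F\|_\HH\le\sqrt2\|\nabla^2F\|_\HH$. Hence (i) and (ii) yield $\sigma(|a|+|b|+\rho)\le C\|F\|$. As $\|\phi\|\le C(|a|+|b|+\rho)$, (iv) follows.
\end{proof}

\subsection*{The Basic Inequality}
Let $f,\hat f\in\MM_\lambda$. Complete each of $W$ and $V$ to a $p\times p$ matrix by an orthonormal basis of the orthogonal complement of its range, and attach zero components to the new columns. The singular values stay in $[1/\lambda,\lambda]$. Put $R=W^TV^{-T}$, $S=W^{-1}V$ and $\sigma_{ij}=\sin\angle(w_i,v_j)$. Since $\nabla^2f=W\diag(\Delta f_i)W^T$, and likewise for $\hat f$,
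\[
\big(W^{-1}\nabla^2(f-\hat f)V^{-T}\big)_{ij}=\Delta(R_{ij}f_i-S_{ij}\hat f_j).
\]
Each entry involves only two ridge functions. Applying Lemma~\ref{lem:key}(ii) to each entry and Lemma~\ref{lem:key}(i) to the whole matrix, we get
\begin{equation}\label{basic}
\sum_{i,j\in[p]}\Big\{(R_{ij}a_i-S_{ij}\hat a_j)^2+\|R_{ij}r_i-S_{ij}\hat r_j\|^2+\sigma_{ij}^2(R_{ij}^2\rho_i^2+S_{ij}^2\hat\rho_j^2)\Big\}\le C\lambda^4\eps^2 .
\end{equation}
From now on $a,b,\hat a,\hat b\in\RR^p$ denote the coefficient vectors. Lemma~\ref{lem:key}(i) also gives
\begin{equation}\label{moments}
|Wb-V\hat b|+|W\diag(a)W^T-V\diag(\hat a)V^T|\le C\eps .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:main}}
Here $R=S=W^TV$ is orthogonal. The matrix $q_{ij}=S_{ij}^2$ is doubly stochastic, and $\sigma_{ij}^2=1-q_{ij}=\sum_{l\ne i}q_{lj}$. Inequality (\ref{basic}) gives
\begin{equation}\label{orth}
\sum_{i,j}q_{ij}\big\{(a_i-\hat a_j)^2+\|r_i-\hat r_j\|^2+(1-q_{ij})\rho_i^2\big\}\le C\eps^2 .
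\end{equation}

\emph{Step 1: the gaps.} Define $\gamma_{il}$ by (\ref{kappa}) for all $i\ne l$ in $[p]$, and let $\zeta_{il}=\sum_jq_{ij}q_{lj}$. For each $j$, the sum $\sum_{i,l}q_{ij}q_{lj}(a_i-a_l)^2$ is twice a variance, so it is at most $2\sum_iq_{ij}(a_i-\hat a_j)^2$. Also $\sum_{i\ne l}q_{ij}q_{lj}(\rho_i^2+\rho_l^2)=2\sum_iq_{ij}(1-q_{ij})\rho_i^2$. Summing over $j$ and using (\ref{orth}),
\begin{equation}\label{gaps}
\sum_{i\ne l}\zeta_{il}\gamma_{il}^2\le C\eps^2 .
\end{equation}

\emph{Step 2: the most nearly linear component.} A linear component has zero gap from the added zero components, so it needs a separate argument. Relabel so that $n_1=\min_{i\in[k]}n_i$, where $n_i^2=a_i^2+\rho_i^2$. For $2\le i\le k$ we have $\gamma_{1i}^2\le4n_i^2$, and the definition of $\kappa$ gives
\begin{equation}\label{lin}
b_1^2\le4\kappa^2n_i^2\quad(2\le i\le k),\qquad \sum_{i=2}^kb_i^2/n_i^2\le4\kappa^2 .
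\end{equation}
Let $\Pi$ be the orthogonal projection on the span of $v_{k+1},\dots,v_p$, and put $\xi_i=|\Pi w_i|$, so that $\xi_i^2=\sum_{j>k}q_{ij}$. The terms of (\ref{orth}) with $j>k$ give $\sum_in_i^2\xi_i^2\le C\eps^2$. Since $\Pi V\hat b=0$, it follows from (\ref{moments}), (\ref{lin}) and Cauchy--Schwarz that
\[
|b_1|\xi_1\le|\Pi Wb|+\sum_{i=2}^k|b_i|\xi_i\le C\kappa\eps .
\]
Together with the first part of (\ref{lin}), this yields $b_1^2\sum_{i\le k}\xi_i^2\le C\kappa^2\eps^2$. The two off-diagonal blocks of a doubly stochastic matrix have equal sums, so
\[
\sum_{l>k}\zeta_{1l}\le\sum_{j\le k}\sum_{l>k}q_{lj}+\sum_{j>k}q_{1j}\le2\sum_{i\le k}\xi_i^2 .
\]
Set $\Gamma_{1l}^2=\Gamma_{l1}^2=n_1^2+b_1^2/\kappa^2$ for $l>k$, and $\Gamma_{il}=\gamma_{il}$ for all other pairs. The last two bounds and (\ref{gaps}) give the first of the inequalities
\begin{equation}\label{Gamma}
\sum_{i\ne l}\zeta_{il}\Gamma_{il}^2\le C\eps^2,\qquad
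\max_{i\ne l}\frac{a_i^2}{\Gamma_{il}^2}\le\kappa^2,\qquad
\max_i\sum_{l\ne i}\frac{b_l^2}{\Gamma_{il}^2}\le5\kappa^2,
\end{equation}
where the indices range over $[p]$. The other two follow from (\ref{kappa}) and (\ref{lin}), because $\gamma_{il}=n_l$ when $l\le k<i$.

\emph{Step 3: averaging.} Put $\bar b_j=v_j^TWb=\sum_lS_{lj}b_l$. By (\ref{moments}), $|\bar b-\hat b|\le C\eps$. By Cauchy--Schwarz and (\ref{Gamma}),
\[
\sigma_{ij}^2a_i^2+|b_iw_i-\bar b_jv_j|^2=(a_i^2+b_i^2)\sum_{l\ne i}q_{lj}+\Big(\sum_{l\ne i}S_{lj}b_l\Big)^2\le11\kappa^2\sum_{l\ne i}q_{lj}\Gamma_{il}^2 .
\]
Multiply by $q_{ij}$ and sum. With Lemma~\ref{lem:key}(iii), (\ref{orth}) and (\ref{Gamma}), we obtain
\[
\sum_{i,j\in[p]}q_{ij}\|f_i-\hat f_j\|^2\le C\kappa^2\eps^2 .
\]
By Birkhoff's theorem, $(q_{ij})$ is a convex combination of permutation matrices. Hence some permutation $\pi$ of $[p]$ has $\sum_i\|f_i-\hat f_{\pi(i)}\|^2\le C\kappa^2\eps^2$.

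The sets $\{i\le k:\pi(i)>k\}$ and $\{j\le k:\pi^{-1}(j)>k\}$ have the same size. Pairing them arbitrarily produces a permutation of $[k]$. This at most doubles the sum, since $\|f_i-\hat f_j\|^2\le2\|f_i\|^2+2\|\hat f_j\|^2$. As $|\mu-\hat\mu|\le\eps$, the first claim follows. The second follows from the first and Lemma~\ref{lem:key}(iv). \qed

\subsection*{Proof of Theorem \ref{thm:low}}
(a) Changing only the intercept shows that $K(f)\ge1$. For $i\ne j$, replace $f_i+f_j$ by the centered version of $b_iz_i+b_jz_j+a_i(z_i^2+z_j^2)/2$. This is a sum of two ridge functions with indexes $(w_i\pm w_j)/\sqrt2$, so we obtain an xNN $\hat f$ with $\eps\le C\gamma_{ij}$. Every index $v_l$ of $\hat f$ has $\sin\angle(w_i,v_l)\ge1/\sqrt2$. By Lemma~\ref{lem:key}(iv) and (i),
\[
d(f,\hat f)\ge c\|f_i\|\ge c(|a_i|+|b_i|).
\]
Thus $K(f)^2\ge c\max_{i\ne j}(a_i^2+b_i^2)/\gamma_{ij}^2$, while $\kappa^2-1$ is at most $k$ times this maximum. If $\kappa=\infty$, some pair has $\gamma_{ij}=0<|a_i|+|b_i|$, and then $\eps=0<d(f,\hat f)$.

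(b) By the proof of (a), we may assume $\kappa<\infty$, and it suffices to show $K(f)\ge c\sqrt B/M$ whenever $B=\sum_{i\ne j}b_i^2/\gamma_{ij}^2$ is positive. Fix such a $j$ and put
\[
\theta_i=b_i/\gamma_{ij}^2,\qquad y=\sum_{i\ne j}\theta_iw_i,\qquad A=yw_j^T-w_jy^T .
\]
Write $f(x)=\mu+(Wb)^Tx+N(x)$, and let $\hat f(x)=\mu+(Wb)^Tx+N(e^{-tA}x)$. The vectors $v_i=e^{tA}w_i$, $i\in[k]$, are orthonormal and span the same space as $w_1,\dots,w_k$. So $\hat f$ is an xNN with these indexes, and $\hat b_i=v_i^TWb$.

Integrating along the rotation, which preserves $P$, gives $\eps\le|t|\,\|\nabla N^TAx\|$, where
\[
\nabla N^TAx=\sum_{i\ne j}\theta_i\big\{(a_i-a_j)z_iz_j+r_i'(z_i)z_j-r_j'(z_j)z_i\big\}.
\]
The $z_i$ are independent standard normal variables, and $r_i'$ is orthogonal to $1$ and $z_i$. All terms in the sum are therefore orthogonal, and $\eps^2\le t^2M^2\sum_{i\ne j}\theta_i^2\gamma_{ij}^2=t^2M^2B$.

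On the other hand, $\hat b_j=b_j+tB+O(t^2)$ and $w_j^Tv_j=1+O(t^2)$. For each $l\in[k]$,
\[
w_j^Tm_1(\hat f_j-f_l)=b_j\mathbf 1\{l\ne j\}+tB+O(t^2).
\]
For small $t\ne0$, each of these numbers has absolute value at least $|t|B/2$. Lemma~\ref{lem:key}(i) gives $d(f,\hat f)\ge c|t|B$, and the claim follows. \qed

\subsection*{Proof of Theorem \ref{thm:aim}}
In this proof the constants may also depend on $\lambda$.

(a) Call $(i,j)\in[k]^2$ \emph{close} if $\min_\pm|w_i\pm v_j|\le1/(2\lambda)$. Distinct columns of $W$, or of $V$, are at distance at least $\sqrt2/\lambda$ for either choice of sign. Hence each column belongs to at most one close pair. Relabel $\hat f$ so that all close pairs have the form $(i,i)$, and choose signs so that $w_i^Tv_i\ge0$. Put $\theta_i=|w_i-v_i|$. Then $\sigma_{ii}\le\theta_i\le\sqrt2\sigma_{ii}$, and $\sigma_{ij}\ge c$ for every pair in $[k]^2$ that is not close. Let $e_{ij}$ denote the summand in (\ref{basic}).

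Row $i$ of $R$ is $(V^{-1}w_i)^T$, and column $i$ of $S$ is $W^{-1}v_i$. If $(i,i)$ is close, then $|R_{ii}-1|$ and $|S_{ii}-1|$ are at most $\lambda\theta_i\le1/2$. So $\theta_i^2\rho_i^2\le8e_{ii}$, and the identity
\[
S_{ii}(r_i-\hat r_i)=(R_{ii}r_i-S_{ii}\hat r_i)+(S_{ii}-R_{ii})r_i
\]
gives $\|r_i-\hat r_i\|^2\le Ce_{ii}$.

If $(i,i)$ is not close, then $e_{ij}\ge cR_{ij}^2\rho_i^2$ for every $j\in[p]$. For $j\le k$ this holds because $\sigma_{ij}\ge c$, and for $j>k$ because $\hat r_j=0$. Since $\sum_jR_{ij}^2\ge\lambda^{-2}$, we get $\rho_i^2\le C\sum_je_{ij}$. Symmetrically, $\hat\rho_i^2\le C\sum_le_{li}$. Summing over $i$ and using (\ref{basic}),
\begin{equation}\label{parta}
\sum_{i\le k}\big(\|r_i-\hat r_i\|^2+\theta_i^2\rho_i^2\big)\le C\eps^2 .
\end{equation}

(b) Keep this matching, let the exceptional index, if any, be $1$, and put $\eta=\eps/\tau$. By (\ref{parta}), $\sum_{i=2}^ka_i^2\theta_i^2\le C\eta^2$. Every diagonal matrix $A$ supported on $[k]$ satisfies
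\begin{equation}\label{swap}
|WAW^T-VAV^T|\le2\lambda|(W-V)A|=2\lambda\Big(\sum_{i\le k}A_{ii}^2\theta_i^2\Big)^{1/2}.
\end{equation}
Use this with $A=\diag(0,a_2,\dots,a_p)$, and put $y=V^{-1}w_1$ and $\Lambda=\diag(\hat a)-A$. Then (\ref{moments}) gives $|a_1yy^T-\Lambda|\le C\eta$.

For $j\le k$, the squared norm of row $j$ of $a_1yy^T-\Lambda$ is at least
\[
a_1^2y_j^2\sum_{l\ne j}y_l^2\ge\lambda^{-2}a_1^2y_j^2|w_1-y_jv_j|^2\ge\lambda^{-2}a_1^2y_j^2\sigma_{1j}^2\ge c\,a_1^2y_j^2\theta_1^2,
\]
because $(1,j)$ is not close when $j\ne1$. For $j>k$ we have $\Lambda_{jj}=0$, so the squared norm is $a_1^2y_j^2|y|^2$. As $|y|\ge1/\lambda$ and $\theta_1\le\sqrt2$, the same lower bound holds. Summing over $j$ gives $a_1^2\theta_1^2\le C\eta^2$, and therefore $\sum_{i\le k}n_i^2\theta_i^2\le C\eta^2$.

Now (\ref{swap}) with $A=\diag(a)$, together with (\ref{moments}), yields $|a-\hat a|\le C\eta$. Moreover,
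\[
|b-\hat b|\le\lambda|V(b-\hat b)|\le C\eps+\lambda\sum_{i\le k}|b_i|\theta_i,\qquad
\sum_{i\le k}|b_i|\theta_i\le C\eta\Big(\sum_{i\le k}\frac{b_i^2}{n_i^2}\Big)^{1/2}.
\]
Since $|b_iw_i-\hat b_iv_i|\le|b_i|\theta_i+|b_i-\hat b_i|$, the claim follows from Lemma~\ref{lem:key}(iii), (\ref{parta}) and $|\mu-\hat\mu|\le\eps$.

(c) If $f_1$ is linear, move the centered version of $tz_2$ from $f_2$ to $f_1$. The first index becomes proportional to $b_1w_1+tw_2$. If $f_1$ and $f_2$ are quadratic, use the identity
\[
(1+t^2a_1a_2)(a_1z_1^2+a_2z_2^2)=a_1(z_1+ta_2z_2)^2+a_2(z_2-ta_1z_1)^2,
\]
and express $b_1z_1+b_2z_2$ in the two new linear forms. In both cases the function $f$ is unchanged. For small $t\ne0$, the new model lies in $\MM_\lambda$ and has no index parallel to $w_1$. Hence $d(f,\hat f)>0$ by Lemma~\ref{lem:key}(iv). \qed

\end{document}
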